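\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcounter{algoctr}
\newenvironment{algo}{\begin{list}{\arabic{algoctr}.}{\usecounter{algoctr}
 \setlength{\parsep}{0pt}\setlength{\itemsep}{1pt}}}{\end{list}}
\newcommand{\algitem}[1]{\item \hspace*{#1em}}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Est}{\widetilde{\mathbf{E}}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}

\title{Learning DNF in Polynomial Time\\ with Almost $s/\sqrt{\epsilon}$ Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
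For every fixed $\eta>0$, we give a polynomial-time algorithm that learns $s$-term DNF formulae to error $\epsilon\le 1/4$ under the uniform distribution from $O\big((s/\sqrt{\epsilon})(s/\epsilon)^{\eta}\big)$ quantum membership queries. The degree of the polynomial depends on $\eta$. In quasi-polynomial time, $\tilde O(s/\sqrt{\epsilon})$ queries suffice. We also show that, for $n\ge\log(s/\epsilon)$ variables, every learner needs $\Omega(s/\sqrt{\epsilon})$ quantum queries, and that learners using only classical queries or only quantum examples need $\Omega(s/\epsilon)$. This closes the polynomial gap between the upper bound $\tilde O(s^3/\epsilon+s^2/\epsilon^2)$ and the lower bound $\Omega(s\log n/n)$ of Jackson, Tamon and Yamakami. Our quantum bounds extend to an almost tight tradeoff between the number of queries and the number of rounds of parallel queries.
\end{abstract}

\section{Introduction}

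In this paper we determine the exponents of $s$ and $1/\epsilon$ in the number of quantum membership queries that a polynomial-time algorithm needs to learn an $s$-term DNF formula to error $\epsilon$ under the uniform distribution. Jackson, Tamon and Yamakami \cite{jty02} gave an algorithm for this problem with $\tilde O(s^3/\epsilon+s^2/\epsilon^2)$ queries. They also proved a lower bound of $\Omega(s\log n/n)$, where $n$ is the number of variables.

Their algorithm descends from Jackson's Harmonic Sieve \cite{j97}, which boosts parities of advantage $\Omega(1/s)$. They find the parities with the quantum Goldreich--Levin algorithm of Adcock and Cleve \cite{ac02}. The Sieve was adapted to quantum examples in \cite{bj99} and improved classically in \cite{bjt99,ks03,f07}. In particular, Feldman \cite{f07} uses $\tilde O(s^4/\epsilon)$ non-adaptive queries. A later approach \cite{kst09,f12} needs only the Fourier coefficients of the target to accuracy $\Theta(\epsilon/s)$, and with Fourier sampling these cost $\tilde O(s^2/\epsilon^2)$ queries. Salmon, Strelchuk and Gur \cite{ssg23} obtained a $1/\sqrt{\epsilon}$ dependence for every class of finite VC dimension, given a unitary that prepares quantum examples and its inverse. Their result does not give a polynomial-time learner for DNF.

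We show (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) that for every fixed $\eta>0$ and all $\epsilon\le1/4$,
\[
O\!\left(\frac{s}{\sqrt{\epsilon}}\Big(\frac{s}{\epsilon}\Big)^{\eta}\right)
\]
queries suffice in polynomial time. The bound does not depend on $n$. In the regime $s=\Theta(1/\epsilon)$ considered in \cite{jty02}, each of the polynomial-time bounds above is at least of order $s^4$, and ours is $s^{3/2+2\eta}$. The degree of the running time grows as $\eta$ decreases. We can replace the factor $(s/\epsilon)^\eta$ by a polylogarithm at the cost of quasi-polynomial time. Whether this can be done in polynomial time remains open.

The learner has an outer and an inner part. The outer part is quantum, and halves the error in each stage. It predicts the labels requested by the inner part from the previous hypothesis, and uses amplitude amplification to find the wrong predictions. Searching for wrong predictions is a known source of quantum speedups \cite{ll16,ssg23}. To reach $s/\sqrt{\epsilon}$ in this way, we need an efficient inner learner whose query count is almost linear in both $s$ and $1/\epsilon$.

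Our inner learner works with whole terms. Suppose that it has guessed some literals of a term. Then either it can guess many more from a short list, or the rest of the term acts on the data like a low-degree polynomial. In the second case it builds a small circuit that accepts most of the term and few negative inputs. Since terms overlap, the small part that is missed might be the only part that matters. We prevent this by letting the circuit read only a sparse random set of variables, and applying hypercontractivity.

Several of the tools are borrowed. The search for parities uses pairwise independent samples \cite{gl89,l93,bjt99} and decodes sparse parities from few tests, following \cite{f07}. The updates are of the kind used in \cite{ttv09,f12}, with a calibration test in the spirit of \cite{hkrr18}. Lovett, Wu and Zhang \cite{lwz20} used random restrictions and hypercontractivity to control overlapping terms. Gheorghiu's recent agnostic learner \cite{g26} also looks for short parities in random restrictions and tests thresholds of its own predictor, though its aim is to reduce running time. We remove the dependence on $n$ by Fourier sampling, as At\i c\i\ and Servedio \cite{as07} did for juntas.

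The last section contains lower bounds for $n\ge\log(s/\epsilon)$. A learner that makes its queries in $R$ parallel rounds needs $\Omega(s/\sqrt{\epsilon}+s/(\epsilon R))$ of them. Our algorithm meets this tradeoff up to the factor $(s/\epsilon)^\eta$ in queries and a factor $O(\log(1/\epsilon))$ in rounds. Classical membership queries, and quantum examples, each require $\Omega(s/\epsilon)$. Thus, when $\epsilon\le s^{-\Omega(1)}$, our polynomial-time learner uses polynomially fewer queries than any learner in those two models, whatever its running time.

\section{Preliminaries}

The target $f:\cube\to\{0,1\}$ is a DNF formula with at most $s$ terms, and $\bar f=1-f$. Expectations over the cube are uniform, and $\log$ has base $2$. The \emph{error} of $h$ is $\Pr[h\ne f]$. A learner is given $n$, $s$ and $0<\epsilon\le1/4$. With probability at least $3/4$, it must output a classical circuit of error at most $\epsilon$.

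A \emph{quantum membership query} is the map $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$. A \emph{round} applies a prescribed number of queries in parallel. A \emph{quantum example} is the state $2^{-n/2}\sum_x|x,f(x)\rangle$.

We identify a term $T$ with its $\{0,1\}$-valued indicator. Its set of variables is $V(T)$, its width is $|T|$, and $\E[g\mid T]=2^{|T|}\E[gT]$. We write $C\preceq T$ if every literal of $C$ occurs in $T$. For $S\subseteq[n]$, let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat g(S)=\E[g\chi_S]$. For $S\subseteq V(T)$, let $\chi_S^T$ be whichever of $\pm\chi_S$ equals $1$ on $T$.

The hypercontractive inequality \cite[Chapter 9]{od14} says that for real-valued $g$ and $0\le q\le1$,
\begin{equation}\label{eq:hyper}
\sum_S q^{|S|}\hat g(S)^2\le \E\big[|g|^{1+q}\big]^{2/(1+q)}.
\end{equation}
We also use syndrome decoding of BCH codes \cite[Chapter 9]{ms77}. For $n,k\le2^w$ there is a binary matrix $H$ with $n$ columns and at most $k(w+2)$ rows such that every $x\in\mathbb F_2^n$ of weight at most $k$ can be recovered from $Hx$. Construction and decoding take time $2^{O(w)}$.

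All our quantum steps use the following form of amplitude amplification.

\begin{lemma}\label{lem:sample}
Let $\cA$ be a unitary circuit with one query, followed by a measurement, and let an efficiently recognizable set of outcomes be called good. Let $0<\xi\le1$, and let $d$ be an integer with $1\le d\le\xi^{-1/2}$. There is a procedure {\tt Sample} that makes $O(1/(\xi d))$ queries in $O(d)$ rounds and returns a good outcome or nothing. If $\cA$ gives a good outcome with probability at least $\xi$, then {\tt Sample} returns one with probability at least $1/2$. A returned outcome is distributed as the outcome of $\cA$ conditioned on being good.
\end{lemma}

\begin{proof}
Take $\lceil1/(\xi d^2)\rceil\le 2/(\xi d^2)$ parallel copies of $\cA$. Under the hypothesis, some copy is good with probability at least $1-e^{-1/d^2}\ge1/(2d^2)$. Amplitude amplification with a random number of iterations, at most $O(d)$, produces this event with constant probability and preserves the relative amplitudes within it \cite{bbht98,bhmt02}. Repeat a constant number of times and return the first good outcome.
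\end{proof}

\section{A quantum error-halving algorithm}

Call a classical learner \emph{oblivious} if it draws all its query points before seeing any label, and each point is uniformly distributed. The points may be correlated. Figure~\ref{fig:halve} turns such a learner into a quantum one. Put $\ell=\lceil\log(2/\epsilon)\rceil$.

\begin{figure}[ht]
{\bf Input:} An oblivious learner, a quantum membership oracle for $f$, and $\epsilon$.\\
{\bf Output:} A hypothesis of error at most $\epsilon/2$.
\begin{algo}
\algitem{0} $h_0\equiv0$
\algitem{0} {\bf for} $j=1,\dots,\ell$ {\bf do}
\algitem{1} draw the learner's points $x_1,\dots,x_m$ for error $2^{-j}$
\algitem{1} use {\tt Sample} to find all $i$ with $f(x_i)\ne h_{j-1}(x_i)$
\algitem{1} give the learner the corrected labels, and let $h_j$ be its output
\algitem{0} {\bf return} $h_\ell$
\end{algo}
\hrule
\caption{The outer algorithm {\tt Halve}.}\label{fig:halve}
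\end{figure}

\begin{lemma}\label{lem:halve}
Let $A\ge1$. Suppose that, for each $j\le\ell$, an oblivious learner reaches error $2^{-j}$ from at most $2^jA$ points, with failure probability at most $1/(100\ell)$. For every integer $1\le d\le\epsilon^{-1/2}$, {\tt Halve} can be run with
\[
O\!\left(\frac{\ell^2A\log(\ell A)}{\epsilon d}\right)
\]
queries in $O(\ell d)$ rounds, and reaches error $\epsilon/2$ with probability at least $0.97$. Its time is polynomial in $n$, $A$, $1/\epsilon$ and the time of the learner.
\end{lemma}

\begin{proof}
Condition on the earlier stages, and suppose that $h_{j-1}$ has error at most $2^{1-j}$. This holds for $j=1$. The expected number of indices with $f(x_i)\ne h_{j-1}(x_i)$ is at most $2A$. So there are at most $D=\lceil200\ell A\rceil$ of them, except with probability $1/(100\ell)$.

Call these indices good, and add $D$ dummy indices that are always good. Let $\cA$ prepare the uniform superposition of the $m+D$ indices and query the corresponding point, using any fixed point for a dummy. Since $m\le4A/\epsilon$, the outcome is good with probability at least $D/(m+D)\ge\epsilon$. Hence {\tt Sample} with $\xi=\epsilon$ returns any given good index with probability at least $1/(4D)$. We make $\lceil4D\ln(100\ell D)\rceil$ calls in parallel. They find all the disagreements, except with probability $1/(100\ell)$.

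When all disagreements are found, the learner receives the true labels. Each stage therefore fails with probability at most $3/(100\ell)$. Sum the failure probabilities and costs over the stages.
\end{proof}

\section{A query-efficient inner learner}

This section constructs the learner that we give to {\tt Halve}.

\begin{lemma}\label{lem:inner}
Let $2\le t\le w$ be integers and let $0<\rho\le1$, with $n\le2^w$ and $6s/\rho\le2^w$. There is an oblivious learner for $s$-term DNF that reaches error $\rho$ from $(s/\rho)\,t^{O(w/t)}$ points in time $2^{O(tw)}$. It fails with probability at most $1/(100w)$.
\end{lemma}

For a sufficiently large absolute integer $c_0$, set
\[
k=\lceil w/t\rceil,\quad K=c_0w(4t)^k,\quad \tau=\frac{\rho}{6s},\quad
\sigma=\frac{\tau}{K^3},\quad \alpha=K^{-4},\quad \gamma=K^{-6}.
\]
Then $\tau\ge2^{-w}$ and $K=t^{O(w/t)}\le2^{O(w)}$, so we may use $K^{O(1)}/\tau$ points. The choice of $K$ ensures that
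\begin{equation}\label{eq:K}
\sum_{j\le k}\binom wj\le(et)^k\le K,\qquad
t^{-k}\Big(1-\frac1t\Big)^w\ge\frac1K,\qquad
\log\frac{8}{\gamma\sigma}\le\frac K{28}.
\end{equation}
A \emph{sparse random set} contains each variable independently with probability $1/t$.

\subsection{Parities inside an unknown term}

A \emph{list} is a family of subsets of $[n]$ of size at most $k$. A list $\cL$ is \emph{complete} for $g:\cube\to[0,1]$ if
\begin{equation}\label{eq:complete}
\big|\E[g\chi_S\mid B]\big|\le\gamma\max\big\{\E[g\mid B],\ \sigma2^{|B|}\big\}
\end{equation}
for every term $B$ with $|B|\le w$ and every $S\notin\cL$ with $|S|\le k$ and $S\cap V(B)=\emptyset$. Enlarging a list keeps it complete.

\begin{lemma}\label{lem:batch}
One can draw a \emph{batch} of $K^{O(1)}/\tau$ points, each uniformly distributed, with the following property. For any function $g$ independent of the batch, the values of $g$ on the batch give
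\begin{enumerate}
\item[(a)] an estimate $\Est[g]$ within $\gamma\max\{\E|g|,\sigma\}$ of $\E[g]$, if $|g|\le1$;
\item[(b)] a complete list for $g$ of size $K^{O(1)}/\tau$, if $0\le g\le1$.
\end{enumerate}
Each computation takes $2^{O(w)}$ arithmetic operations and fails with probability at most $2^{-K^3}$.
\end{lemma}

\begin{proof}
For (a), average over $\lceil K^4/(\gamma^2\sigma)\rceil$ independent points. The variance of $g$ is at most $\E|g|$, so Bernstein's inequality bounds the failure probability by $2e^{-K^4/4}$.

For (b), let $H$ be the BCH matrix, with $r\le K$ rows. For each integer $0\le j\le\log(4/(\gamma\sigma))$, the batch contains $\lceil K^6/(2^j\gamma\sigma)\rceil$ independent \emph{probes of scale $j$}. Let $\kappa$ be the least integer with $2^\kappa\ge2^{j+4}(r+1)/\gamma$. A probe chooses a sparse random set $J$ and a uniform $z\in\mathbb F_2^n$. It also chooses an $n\times\kappa$ binary matrix $M$ whose rows in $J$ are uniform and whose other rows are zero. Let $H_0=0$, and for $1\le i\le r$ let $H_i$ be row $i$ of $H$ with the coordinates outside $J$ set to zero. The points of the probe are
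\[
z+My+H_i\qquad(y\in\mathbb F_2^\kappa,\ 0\le i\le r).
\]
Each is uniform, and the batch has $K^{O(1)}/\tau$ points in all. For every $\zeta\in\mathbb F_2^\kappa$, compute
\[
\Gamma_i(\zeta)=2^{-\kappa}\sum_y g(z+My+H_i)(-1)^{\zeta\cdot y}.
\]
Decode the syndrome whose $i$th bit is $\ind{\Gamma_0(\zeta)\Gamma_i(\zeta)<0}$. If this gives a set of size at most $k$, add it to the list.

Fix a pair $(B,S)$ violating (\ref{eq:complete}), so that $|\E[gB\chi_S]|>\gamma\max\{\E[gB],\sigma\}$. By (\ref{eq:K}), with probability at least $1/K$ the set $J$ contains $S$ and misses $V(B)$. Fix such a $J$. Let $a(z)$ and $b(z)$ be the means of $gB\chi_S$ and $gB$ on the subcube that agrees with $z$ outside $J$. Call $z$ \emph{useful} if
\[
|a(z)|\ge\tfrac\gamma4\max\{b(z),\sigma\}.
\]
The other $z$ contribute at most $\frac\gamma4(\E[gB]+\sigma)$ to $\E|a|$, so the useful ones contribute at least $\gamma\sigma/2$. There are at most $K$ scales. Hence there is a scale $j$ such that, with probability at least $2^j\gamma\sigma/(2K)$, the point $z$ is useful and $2^{-j-1}<|a(z)|\le2^{-j}$. The same averaging, carried out over $J$ and $z$ together, gives a single scale $j$ for which this event and the condition on $J$ hold with joint probability at least $2^j\gamma\sigma/(2K^2)$.

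Condition on such a $J$ and such coordinates of $z$ outside $J$. Then $B=1$ on the subcube. Let $1_S$ be the indicator vector of $S$, and take $\zeta=M^{\mathsf T}1_S$. The number $\chi_S(z+H_i)\Gamma_i(\zeta)$ is the average of $g\chi_S$ over $2^\kappa$ pairwise independent uniform points of the subcube. Its mean is $a(z)$ and its variance is at most $b(z)/2^\kappa$. By Chebyshev's inequality, it fails to have the sign of $a(z)$ with probability at most
\[
\frac{b(z)}{2^\kappa a(z)^2}\le\frac{2^{j+3}}{\gamma2^\kappa}\le\frac1{2(r+1)}.
\]
If all $r+1$ signs are right, the syndrome is $H1_S$, and $S$ is listed.

Each probe of scale $j$ thus lists $S$ with probability at least $2^j\gamma\sigma/(4K^2)$, and all of them miss $S$ with probability at most $e^{-K^4/4}$. Take a union bound over the at most $(2n+1)^{2w}\le2^{K^2}$ pairs $(B,S)$.
\end{proof}

A term $C'$ \emph{extends $C$ along $\cL$} if $C\preceq C'$, $|C'|\le w$, and $V(C')\setminus V(C)$ is a member of $\cL$ with exactly $k$ elements. A chain of extensions has at most $t$ steps. We call $C\preceq T$ \emph{$\cL$-maximal in $T$} if no $k$-element member of $\cL$ lies in $V(T)\setminus V(C)$. In that case the average over $T$ is nearly determined by low-degree information on $C$.

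\begin{lemma}\label{lem:flat}
Let $\cL$ be complete for $g$, let $|T|\le w$, and let $C$ be $\cL$-maximal in $T$. Put $U=V(T)\setminus V(C)$ and $\mu=\max\{\E[g\mid C],\sigma2^{|T|}\}$. Then
\begin{enumerate}
\item[(a)] $\E[g\mid B]\le2K\mu$ whenever $C\preceq B\preceq T$;
\item[(b)] $\displaystyle\Big|\E[g\mid T]-\sum_{S\subseteq U,\ |S|<k}\E[g\chi_S^T\mid C]\Big|\le2\gamma K^2\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C\preceq B\preceq T$ and $U_B=V(B)\setminus V(C)$. Then
\[
\E[g\mid B]=\E\Big[g\prod_{i\in U_B}\big(1+\chi^T_{\{i\}}\big)\ \Big|\ C\Big].
\]
Expand the product, and group the subsets of size at least $k$ by their $k$ smallest elements. This gives
\begin{equation}\label{eq:expand}
\E[g\mid B]=\sum_{S\subseteq U_B,\ |S|<k}\E[g\chi^T_S\mid C]
+\sum_{S\subseteq U_B,\ |S|=k}\E[g\chi^T_S\mid B_S],
\end{equation}
where $B_S$ consists of $C$ and the literals of $B$ with index greater than $\max S$.

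Let $\mu^*$ be the maximum of $\mu$ and all $\E[g\mid B]$ with $C\preceq B\preceq T$. Each sum in (\ref{eq:expand}) has at most $K$ summands. Those of the first sum have absolute value at most $\mu$, since $g\ge0$. The sets in the second sum are not in $\cL$, so by (\ref{eq:complete}) its summands have absolute value at most $\gamma\mu^*$. Therefore $\mu^*\le K\mu+K\gamma\mu^*$, and $\mu^*\le2K\mu$. This proves (a). For (b), take $B=T$ and bound the second sum by $K\gamma\mu^*$.
\end{proof}

\subsection{Trimming away negative inputs}

The procedure {\tt Trim} of Figure~\ref{fig:trim} takes a set of variables $I$ and a term $C$. It maintains a Boolean function $u$ of the variables in $I$, and a bound $\beta$ on $\E[u\bar f\mid C]$. It fits a model $v$ to the negative inputs that $u$ still accepts, and then rejects the inputs on which $v$ is large.

We call an iteration of the outer loop a \emph{phase}, and an iteration of the inner loop a \emph{pass}. We draw $K^{10}$ independent batches in advance and label them. The $j$th pass of every run uses batch $j$, and a run stops if it exhausts the batches. So all runs share the same queries.

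\begin{figure}[ht]
{\bf Input:} $I\subseteq[n]$, a term $C$ with $|C|\le w$, and the labelled batches.\\
{\bf Output:} A list $\cS$ and the recorded functions $u$.
\begin{algo}
\algitem{0} $u\equiv1$; \ $\beta\leftarrow1$; \ $\cS\leftarrow\emptyset$
\algitem{0} {\bf while} $\beta\ge\sigma2^{|C|}$ {\bf do}
\algitem{1} record $u$; \ $\varphi\equiv u\bar f$; \ $v\equiv\beta$
\algitem{1} {\bf repeat}
\algitem{2} $\cL\leftarrow$ the union of the lists computed for $\varphi$ and $v$; \ $\cS\leftarrow\cS\cup\cL$
\algitem{2} $\cP\leftarrow\{\pm\chi_S:S\in\cL,\ S\subseteq I\}\cup\{\ind{v\le\beta/4}\}$
\algitem{2} {\bf if} some $p\in\cP$ has $2^{|C|}\,\Est[C(\varphi-v)p]\ge2\alpha\beta$ {\bf then}
\algitem{3} $v\leftarrow\min\{1,(1+\alpha p/2)v\}$ for the first such $p$
\algitem{1} {\bf until} a pass makes no update
\algitem{1} $u\leftarrow u\cdot\ind{v\le\beta/4}$; \ $\beta\leftarrow\beta/2$
\end{algo}
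\hrule
\caption{The procedure {\tt Trim}$(I,C)$.}\label{fig:trim}
\end{figure}

The recorded functions depend only on $I$ and have circuits of size $K^{O(1)}$. From now on we assume that all estimates are accurate and all lists are complete. We bound the probability of an exception at the end of the section.

\begin{lemma}\label{lem:trim}
{\tt Trim}$(I,C)$ finishes within $K^{10}$ passes. Let $T$ be a term of $f$ with $2^{-|T|}\ge\tau$ and $V(T)\subseteq I$. If $C$ is $\cS$-maximal in $T$ for the output list $\cS$, then some recorded $u$ satisfies $\Pr[u=0\mid T]\le K^{-2}$ and
\begin{equation}\label{eq:few}
\E[u\bar f\mid B]\le4K\sigma2^{|T|}\qquad\text{whenever }C\preceq B\preceq T.
\end{equation}
\end{lemma}

\begin{proof}
We first show that every phase ends, and that it starts with $\E[\varphi\mid C]\le\beta$. The inequality holds in the first phase. Assume it for the current phase, and consider
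\[
\Psi=\E[v-\varphi\ln v\mid C].
\]
Since $0<v\le1$, we have $\Psi\ge\E[v\mid C]\ge0$. Initially $\Psi\le\beta(1+\ln(1/\beta))\le(K-1)\beta$. As long as $\Psi$ has not increased,
\begin{equation}\label{eq:mass}
\E[\varphi+v\mid C]\le K\beta,
\end{equation}
and line 7 estimates $\E[(\varphi-v)p\mid C]$ to within $\gamma K\beta\le\alpha\beta$.

An update therefore has $\E[(\varphi-v)p\mid C]\ge\alpha\beta$. Truncation at $1$ cannot increase $\Psi$, because $y-\varphi\ln y$ is nondecreasing for $y\ge1$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the update lowers $\Psi$ by at least
\[
\frac\alpha2\,\E[(\varphi-v)p\mid C]-\frac{\alpha^2}4\,\E[\varphi\mid C]\ge\frac{\alpha^2\beta}4.
\]
So (\ref{eq:mass}) persists, and the phase has at most $4K/\alpha^2+1$ passes. In its last pass,
\begin{equation}\label{eq:last}
\E[(\varphi-v)p\mid C]\le3\alpha\beta\qquad\text{for all }p\in\cP.
\end{equation}
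For $p=\ind{v\le\beta/4}$ this gives $\E[\varphi p\mid C]\le\beta/4+3\alpha\beta\le\beta/2$, as required for the next phase. By (\ref{eq:K}) there are at most $K/28$ phases, and hence at most $K^{10}$ passes.

Now let $\theta=\sigma2^{|T|}\le1$, and consider the last pass of a phase with $\beta\ge\theta$. Every $S\subseteq V(T)\setminus V(C)$ with $|S|<k$ satisfies
\[
\big|\E[(\varphi-v)\chi_S\mid C]\big|\le3\alpha\beta.
\]
For $S\in\cL$ this is (\ref{eq:last}), since $S\subseteq I$. For $S\notin\cL$, completeness and (\ref{eq:mass}) bound the left side by $2\gamma K\beta$. Apply Lemma~\ref{lem:flat}(b) to $\varphi$ and to $v$. In both cases $\mu\le K\beta$. Since $\varphi$ vanishes on $T$, we get
\[
\E[v\mid T]\le3K\alpha\beta+4\gamma K^3\beta=7K^{-3}\beta.
\]
By Markov's inequality, line 10 rejects at most a $28K^{-3}$ fraction of $T$.

Let $u$ be the function recorded in the last phase with $\beta\ge\theta$. Summing over the earlier phases gives $\Pr[u=0\mid T]\le K^{-2}$. In this phase $\E[u\bar f\mid C]\le\beta<2\theta$, and $\cS$ contains a complete list for $u\bar f$. Lemma~\ref{lem:flat}(a) now gives (\ref{eq:few}).
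\end{proof}

\subsection{Overlapping terms}

Draw a pool $\cI$ of $K^4t^{2w}$ independent sparse random sets. We assume that, for every $U\subseteq[n]$ with $|U|\le2w$, the number of members containing $U$ is between $1/2$ and $3/2$ times its mean $|\cI|t^{-|U|}$. By the Chernoff bound, this fails for a given $U$ with probability at most $2e^{-K^4/12}$.

For each $I\in\cI$, run {\tt Trim} on the empty term. Whenever {\tt Trim}$(I,C)$ outputs $\cS$, also run {\tt Trim}$(I,C')$ for every extension $C'$ of $C$ along $\cS$. The recursion has depth at most $t$ and branching $2^{O(w)}$. Let $\cF$ be the set of pairs $(C,u)$ such that one of these runs on $C$ records $u$. Computing $\cF$ takes time $2^{O(tw)}$.

The next lemma is the reason for the sets $I$. A weight function $v$ may be concentrated on a very small part of a term. Its projection onto a suitable $I$ is much more spread out, so a function of $I$ that accepts most of the term must accept much of the weight.

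\begin{lemma}\label{lem:witness}
Let $v:\cube\to[0,1]$ be arbitrary, and let $T$ be a term of $f$ with $\E[vT]\ge\tau$. Then some $(C,u)\in\cF$ with $C\preceq T$ satisfies (\ref{eq:few}) and $\E[uv\mid T]\ge\frac12\E[v\mid T]$.
\end{lemma}

\begin{proof}
The hypothesis gives $2^{-|T|}\ge\tau$, so $|T|\le w$. Let $g$ be the restriction of $v$ to $T$, viewed as a function of the variables outside $V(T)$. Let $\delta=\E[g]\ge2^{-w}$. For $I\supseteq V(T)$, let $g_I$ be the conditional expectation of $g$ given the variables in $I\setminus V(T)$.

Choose $I$ uniformly among the members of $\cI$ that contain $V(T)$. A set $S$ disjoint from $V(T)$ lies in $I$ with probability at most $3t^{-\min\{|S|,w\}}\le3t^{-|S|}+3\delta$. By Parseval's identity, (\ref{eq:hyper}) and $0\le g\le1$,
\[
\E_I\|g_I\|_2^2\le3\sum_St^{-|S|}\hat g(S)^2+3\delta^2
\le3\delta^{2-2/t}+3\delta^2\le6\cdot4^k\delta^2\le K\delta^2.
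\]
Fix such an $I$ with $\|g_I\|_2\le\sqrt K\,\delta$.

Let $C\preceq T$ be a widest term for which {\tt Trim}$(I,C)$ is run. Then $C$ is $\cS$-maximal in $T$ for the list of that run. Take $u$ from Lemma~\ref{lem:trim}. Since $u$ depends only on $I$, the Cauchy--Schwarz inequality gives
\[
\E[(1-u)v\mid T]=\E[(1-u)g_I\mid T]\le K^{-1}\sqrt K\,\delta\le\delta/2.\qedhere
\]
\end{proof}

\subsection{Fitting the hypothesis}

It remains to find $v:\cube\to[0,1]$ with little weight on each term of $f$ and with mean at least about $\E[\bar f]$. Such a function must be close to $\bar f$. The procedure {\tt Fit} of Figure~\ref{fig:fit} looks for one with mean about $\lambda$ or more.

Estimates $\Est[\bar fp]$ come from one further labelled batch. Quantities involving $v$ need no queries. In each iteration we compute the lists and the estimates $\Est[vp]$ from a fresh unlabelled batch, and we estimate $\E[v]$ from $\lceil K^4/\sigma^2\rceil$ fresh independent points.

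\begin{figure}[ht]
{\bf Input:} $\lambda\in[0,1]$, the family $\cF$, and one labelled batch.\\
{\bf Output:} A function $v:\cube\to[0,1]$, or nothing.
\begin{algo}
\algitem{0} $v\equiv0$
\algitem{0} {\bf repeat} $\lfloor\sigma^{-2}\rfloor+1$ times
\algitem{1} $e\leftarrow$ an estimate of $\E[v]$ to within $\sigma$; \ $\cP\leftarrow\emptyset$
\algitem{1} {\bf for} each $(C,u)\in\cF$ {\bf do}
\algitem{2} compute a list $\cL$ for $uv$
\algitem{2} add $Bu$ to $\cP$ for each $B$ reached from $C$ by zero or more extensions along $\cL$
\algitem{1} {\bf if} $e<\lambda-2\sigma$ {\bf then} $v\leftarrow\min\{1,v+\sigma\}$
\algitem{1} {\bf else if} some $p\in\cP$ has $\Est[vp]\ge2\Est[\bar fp]+2\sigma$ {\bf then} $v\leftarrow\max\{0,v-\sigma p\}$
\algitem{1} {\bf else return} $v$
\end{algo}
\hrule
\caption{The procedure {\tt Fit}$(\lambda)$.}\label{fig:fit}
\end{figure}

\begin{lemma}\label{lem:fit}
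If $\lambda\le\E[\bar f]$, then {\tt Fit}$(\lambda)$ returns a function. For every $\lambda$, a returned function satisfies $\E[v]\ge\lambda-3\sigma$, and $\E[vT]<\tau$ for every term $T$ of $f$.
\end{lemma}

\begin{proof}
Suppose $\lambda\le\E[\bar f]$. An update in line 7 has $\E[\bar f-v]\ge\sigma$. An update in line 8 has
\[
(1+\gamma)\E[vp]\ge2(1-\gamma)\E[\bar fp]+(2-3\gamma)\sigma,
\]
and so $\E[(v-\bar f)p]\ge\sigma$. Either update lowers $\|v-\bar f\|_2^2$ by at least $2\sigma^2-\sigma^2$, since truncation to $[0,1]$ only helps. This quantity starts at most $1$, so there are at most $\sigma^{-2}$ updates.

A returned $v$ has $\E[v]\ge\lambda-3\sigma$ by line 7. Suppose that $\E[vT]\ge\tau$ for a term $T$ of $f$, and let $\theta=\sigma2^{|T|}$. Take $(C,u)$ from Lemma~\ref{lem:witness}, so that $\E[uv\mid T]\ge K^3\theta/2$. Let $B\preceq T$ be a widest term reached from $C$ in line 6. It is $\cL$-maximal in $T$, so Lemma~\ref{lem:flat}(a) gives
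\[
K^3\theta/2\le2K\max\{\E[uv\mid B],\theta\}.
\]
Thus $\E[uv\mid B]\ge K^2\theta/4$, while $\E[u\bar f\mid B]\le4K\theta$ by (\ref{eq:few}). For $p=Bu$ we obtain $\E[\bar fp]\le(16/K)\E[vp]$ and $\sigma\le(4/K^2)\E[vp]$. Hence
\[
2\Est[\bar fp]+2\sigma\le3\E[\bar fp]+3\sigma\le\tfrac12\E[vp]\le\Est[vp].
\]
Line 8 would then have made an update, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Compute $\cF$, and run {\tt Fit}$(\lambda)$ for every multiple $\lambda$ of $\sigma$ in $[0,1]$. Take the function $v$ returned for the largest $\lambda$ that returns one, and output $h=\ind{v\le1/2}$. By Lemma~\ref{lem:fit}, $\E[v]\ge\E[\bar f]-4\sigma$ and $\E[vf]\le s\tau$. Therefore
\[
\Pr[h\ne f]\le2\,\E|v-\bar f|=2\big(2\E[vf]+\E[\bar f]-\E[v]\big)\le4s\tau+8\sigma\le\rho.
\]
The only queries are the points of $K^{10}+1$ batches drawn in advance. So the learner is oblivious and uses $K^{O(1)}/\tau=(s/\rho)t^{O(w/t)}$ points. All the functions it builds have circuits of size $2^{O(w)}$, and the total time is $2^{O(tw)}$.

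We now bound the probability that an estimate, a list or the pool is bad. For the analysis, run {\tt Trim}$(I,C)$ for every $I\in\cI$ and every $C$ of width at most $w$. The functions $\varphi$ and $v$ in pass $j$ are determined by $f$, $I$, $C$ and the earlier batches. So Lemma~\ref{lem:batch} applies to batch $j$, for both lists, for the threshold test, and for the tests $\pm\chi_S$ with any $|S|\le k$. The last labelled batch is independent of $\cF$. We require it to be accurate for $\bar fBu$ for every $u$ occurring in $\cF$ and every $B$ of width at most $w$. This covers all the adaptive choices of {\tt Fit}, whose other estimates and lists use fresh points.

Together with the conditions on the pool, these are at most $(2^wK)^{O(w)}\le2^{K^2}$ events. Each fails with probability at most $2^{-K^3}$, so the total is less than $1/(100w)$.
\end{proof}

\section{A quantum DNF learning algorithm}

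The inner learner needs $n\le2^w$. We therefore begin by discarding most of the variables.

\begin{lemma}\label{lem:vars}
Let $1\le d\le\epsilon^{-1/2}$ be an integer. With $O(s\log^3(s/\epsilon)/(\epsilon d))$ queries, in $O(d\log(1/\epsilon))$ rounds and polynomial time, one can find a restriction of $f$ to $O(s\log^3(s/\epsilon))$ variables that has error at most $\epsilon/2$ with probability at least $0.98$.
\end{lemma}

\begin{proof}
Let $F=(-1)^f$, $\xi=\epsilon/100$ and $\omega(Y)=\sum_{S\not\subseteq Y}\hat F(S)^2$. Let $Y^*$ be the set of variables in terms of width at most $\log(16s/\xi)$. Then $|Y^*|\le y$, where $y=s\lceil\log(16s/\xi)\rceil$. Deleting the wider terms changes $f$ on at most a $\xi/16$ fraction of inputs, so $\omega(Y^*)\le\xi/4$ by Parseval's identity.

Fourier sampling uses one query and outputs $S$ with probability $\hat F(S)^2$. Start with $Y=\{1\}$, and perform $\Lambda=\lceil\log(1/\xi)\rceil$ stages. In a stage that starts with $Y=Y_0$, call $S$ good if $S\not\subseteq Y_0$, and make $800\Lambda y$ parallel calls to {\tt Sample}. Read the results in order. Whenever a result $S$ is not contained in the current $Y$, add one element of $S\setminus Y$ to $Y$.

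Suppose that $\omega(Y_0)\ge\xi$. While $\omega(Y)>\omega(Y_0)/2$, the next call adds an element of $Y^*$ with probability at least
\[
\frac12\cdot\frac{\omega(Y)-\xi/4}{\omega(Y_0)}\ge\frac18.
\]
The expected number of calls read in this state is thus at most $8y$. By Markov's inequality, the stage fails to halve $\omega$ with probability at most $1/(100\Lambda)$. So the final $Y$ has $\omega(Y)\le\xi$ with probability at least $0.99$, and always $|Y|\le1+800\Lambda^2y$.

Fix the variables outside $Y$ uniformly at random. The expected error of this restriction is $\omega(Y)/2\le\epsilon/200$. One more use of Markov's inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/4$, and let $t$ and $d$ be integers with $2\le t\le\log(s/\epsilon)$ and $1\le d\le\epsilon^{-1/2}$. DNF formulae with $s$ terms on $n$ variables can be learned to error $\epsilon$ under the uniform distribution with
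\[
\frac{s}{\epsilon d}\Big(\frac s\epsilon\Big)^{O((\log t)/t)}
\]
quantum membership queries, in $O(d\log(1/\epsilon))$ rounds and time $\mathrm{poly}(n)\,(s/\epsilon)^{O(t)}$. The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $f'$ be the restriction from Lemma~\ref{lem:vars}. It has at most $s$ terms, and a query to $f'$ costs one query to $f$. Choose $w=O(\log(s/\epsilon))$ so that $2^w$ is at least $24s/\epsilon$ and at least the bound on the number of variables of $f'$. Then $t\le w$ and $\ell\le w$.

Since $2^{-\ell}\ge\epsilon/4$, Lemma~\ref{lem:inner} applies to $f'$ with $\rho=2^{-j}$ for all $j\le\ell$. It meets the hypothesis of Lemma~\ref{lem:halve} with $A=s\,t^{O(w/t)}$. So {\tt Halve} finds a hypothesis within $\epsilon/2$ of $f'$, and hence within $\epsilon$ of $f$, with overall probability at least $0.95$. Add the costs in Lemmas~\ref{lem:halve} and~\ref{lem:vars}. The logarithmic factors are absorbed because $w\le t^{2w/t}$.
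\end{proof}

\begin{corollary}\label{cor:main}
For every fixed $\eta>0$, $s$-term DNF can be learned to error $\epsilon\le1/4$ under the uniform distribution with $O\big((s/\sqrt\epsilon)(s/\epsilon)^\eta\big)$ quantum membership queries, in time polynomial in $n$, $s$ and $1/\epsilon$. It can also be learned with $(s/\sqrt\epsilon)\log^{O(1)}(s/\epsilon)$ queries in time $\mathrm{poly}(n)\,(s/\epsilon)^{O(\log(s/\epsilon))}$.
\end{corollary}

\begin{proof}
Take $d=\lfloor\epsilon^{-1/2}\rfloor$. For the second claim, take $t=\lfloor\log(s/\epsilon)\rfloor$. For the first, take $t$ to be a large enough constant depending on $\eta$. If this constant exceeds $\log(s/\epsilon)$, then $s/\epsilon$ is bounded in terms of $\eta$ and the second claim suffices.
\end{proof}

\section{Lower bounds}

We embed $\Theta(s)$ independent search problems in a DNF formula. Lower bounds for multiple and parallel search appear in \cite{z99,gr04,ksw07}. A learner need only solve some of the problems, so we give a direct argument by the adversary method \cite{a02}.

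\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/4$ and $n\ge\log(s/\epsilon)$. Any algorithm that learns $s$-term DNF on $n$ variables to error $\epsilon$ under the uniform distribution, with $Q$ quantum membership queries in $R$ rounds, has
\[
Q=\Omega\Big(\frac s{\sqrt\epsilon}+\frac s{\epsilon R}\Big).
\]
A learner that uses only quantum examples, or only classical membership queries, needs $\Omega(s/\epsilon)$ of them.
\end{theorem}

\begin{proof}
Let $a$ and $b$ be the largest powers of two with $a\le s$ and $b\le1/(2\epsilon)$. Note that $b\ge2$. Read the first $\log(ab)\le n$ variables as a pair $(i,j)\in[a]\times[b]$, and call $i$ the \emph{block}. For uniform $z\in[b]^a$, let $f_z=\ind{j=z_i}$. This is a DNF with $a$ terms.

From a hypothesis $h$ we guess $z$ as follows. Fix the remaining variables at random. For each $i$, guess a uniform $j$ with $h(i,j)=1$, or a uniform $j\in[b]$ if there is none. If $h$ makes $e_i$ errors in block $i$, the guess is right with probability at least $1-(1-1/b)e_i$. This is checked separately for $e_i=0$, $e_i=1$ and $e_i\ge2$. When $h$ has error at most $\epsilon$, the average of $\E[e_i]$ over $i$ is at most $\epsilon b\le1/2$. So if $r_i$ is the overall probability of guessing $z_i$, then
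\begin{equation}\label{eq:guess}
\bar r:=\frac1a\sum_ir_i\ge\frac38\Big(1+\frac1b\Big)\ge\frac1b+\frac1{16}.
\end{equation}

Consider a quantum learner, with its measurements deferred. Keep each $z_i$ in a register that starts in the state $|\nu\rangle=b^{-1/2}\sum_j|j\rangle$. Let $\Pi_i$ be the projection orthogonal to $|\nu\rangle$ on that register. For the joint state $\psi$, put $\Phi=\sum_i\|\Pi_i\psi\|^2$. Initially $\Phi=0$, and only queries change it.

In the component $(1-\Pi_i)\psi$ of the final state, $z_i$ is uniform and independent of the guess. Thus $\sqrt{r_i}\le b^{-1/2}+\|\Pi_i\psi\|$. By the triangle inequality and (\ref{eq:guess}), at the end
\[
\sqrt{\Phi/a}\ge\sqrt{\bar r}-b^{-1/2}\ge1/32.
\]

Now consider a round of $P$ queries. Use the standard basis for the query addresses and the Hadamard basis for the answer qubits. For each basis state, the round acts on the $z$ registers as $\bigotimes_iO_i$. Here $O_i$ is diagonal with entries $\pm1$. At most $P_i$ entries are $-1$, where $P_i$ is the number of addresses in block $i$. Hence
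\[
\|O_i\Pi_iO_i-\Pi_i\|=\sqrt{1-\langle\nu|O_i|\nu\rangle^2}\le2\sqrt{P_i/b}.
\]
Since $\sum_i\sqrt{P_i}\le\min\{P,\sqrt{aP}\}$, the round changes $\Phi$ by at most $2b^{-1/2}\min\{P,\sqrt{aP}\}$. Summing over the rounds and using Cauchy--Schwarz,
\[
\frac a{1024}\le\frac2{\sqrt b}\min\big\{Q,\sqrt{aQR}\big\}.
\]
So $Q=\Omega(a\sqrt b)$ and $QR=\Omega(ab)$, which is the first claim. Any number of quantum examples can be prepared in one round with one query each, so the bound for examples is the case $R=1$.

Finally, let a classical learner make $Q$ adaptive queries, $Q_i$ of them in block $i$. Fix all random choices and all coordinates of $z$ except $z_i$. Follow the computation in which every query to block $i$ is answered $0$. If $Q_i\le b/32$ and the guess is right, then $z_i$ is one of the first $\lfloor b/32\rfloor$ positions of block $i$ queried in this computation, or is its final guess. With Markov's inequality this gives
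\[
r_i\le\frac1{32}+\frac1b+\frac{32\,\E[Q_i]}b.
\]
Averaging over $i$ and using (\ref{eq:guess}), we get $Q\ge ab/1024=\Omega(s/\epsilon)$.
\end{proof}

\end{document}
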